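# Task Assistance Planning on a Fixed Roadmap: Lower and Upper Bounds from the Rank of the Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of offline task assistance planning grows with the task when the roadmap stays fixed. A robot moves on a connected undirected roadmap whose vertices carry $N$ time intervals in total, and maximizes the time during which it can assist. Bloch and Salzman showed that this problem is polynomial along a prescribed path and NP-hard when the roadmap is part of the input. We relate its complexity to the *rank* $\rho$ of the roadmap, the dimension of the rational span of its edge lengths. On every fixed roadmap, $O(N^{\rho+1}\log N)$ arithmetic operations suffice. Conversely, take *any* roadmap of rank $\rho\ge3$ whose lengths are algebraic and whose edges are shortest paths between their endpoints. Under the Strong Exponential Time Hypothesis, no algorithm for that roadmap runs in time $O(N^{\rho-1-\varepsilon})$ for any $\varepsilon>0$. Unconditionally, the Pareto frontier of time-reward pairs on that roadmap can have $N^{\rho+1}/(\log N)^{O(1)}$ pieces. Every connected graph with $m\ge 3$ edges, even a path or a star, admits such lengths with $\rho=m$.

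**Keywords:** Motion and Path Planning · Fine-Grained Complexity.

## 1 Introduction

In this work we consider *task assistance planning* on a graph, a problem introduced by Bloch and Salzman [3]. A task robot follows a known trajectory, and an assistance robot moves on a roadmap in order to observe it or to relay its messages. Each vertex lists the time intervals during which assistance is possible from it. We seek a path and a timing that maximize the total assisted time.

Bloch and Salzman showed that an optimal timing for a prescribed path can be found in polynomial time. Their algorithm restricts attention to a few *critical times* and propagates *time-reward pairs*. When the path must be chosen too, a problem they call OPTP, they proved NP-hardness and turned to branch and bound. Their reduction builds a new roadmap for each instance, with directed edges, edges of length zero and a vertex with a deadline.

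This leaves open how far their polynomial-time method extends. A robot installed in a workcell, for example, may use one undirected roadmap for all of its tasks, so that only the intervals and the duration change. How hard is OPTP *on that roadmap*? One might expect the answer to depend on its cycles or its treewidth. We show that, for a broad class of roadmaps, it depends mainly on the rank $\rho$ of the edge lengths over $\mathbb Q$.

We start (Sec. 4) by extending critical times from paths to roadmaps. This solves OPTP on any fixed roadmap with $O(N^{\rho+1}\log N)$ arithmetic operations, where $N$ is the number of intervals.

Our lower bounds apply to every connected roadmap of rank $\rho\geq3$ that has algebraic lengths and is *metric*, meaning that no edge is longer than another route between its endpoints. Our main result (Sec. 5) is that, under the Strong Exponential Time Hypothesis (SETH), none of these roadmaps admits an $O(N^{\rho-1-\varepsilon})$-time algorithm. The optimal exponent of each one therefore lies in $[\rho-1,\rho+1]$. The reduction has no control over the graph or its lengths and encodes everything in the task. We then show (Sec. 6), with no complexity assumption, that on the same roadmaps the exponent $\rho+1$ is unavoidable for algorithms that list the Pareto frontier of time-reward pairs.

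Straight-line Euclidean roadmaps with rational coordinates are always metric and algebraic. A 26-connected grid in three dimensions has lengths $1,\sqrt2,\sqrt3$, so under SETH it requires $N^{2-o(1)}$ time. A roadmap with $m\ge3$ edges whose lengths have pairwise irrational ratios has, in this Euclidean setting, rank $m$. Under SETH it requires $N^{m-1-o(1)}$ time, even if it is a tree.

## 2 Related Work

*Task assistance planning.* The closest work is [3]. It gives an $O(kN^2)$-time algorithm for a prescribed path with $k$ vertices and $N$ intervals, and a reduction from Subset Sum to OPTP. We borrow two ideas from it. Sec. 4 generalizes its critical times. Sec. 5, like its reduction, offers two routes per item and rewards the slower route in proportion to its delay. Daube and Salzman [8] plan for both robots using nested branch and bound, and rely on [3] for hardness. We know of no earlier lower bound for OPTP on a fixed roadmap.

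*Routing with time constraints.* Orda and Rom [9] showed that travelling without waiting in a time-dependent network is NP-hard. Cauvi and Viennot [6] adapt their Subset Sum reduction to temporal graphs of small width. Our reduction also passes through travel without waiting. In OPTP, however, waiting is always allowed and edges are always available, so both restrictions have to be enforced by rewards. Hardness on simple graphs is known for orienteering with time windows on paths [5] and for temporally disjoint walks on stars [10]. In all of these results the graph depends on the instance being encoded.

*Incommensurable lengths.* Chernyshev and Tolchennikov [7] count the points moving on a metric graph with rationally independent lengths by counting lattice points in simplices. The same kind of count explains the number of our critical times. The count alone does not imply computational hardness.

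*Fine-grained complexity.* Abboud, Bringmann, Hermelin and Shabtay [1] proved a tight SETH lower bound for Subset Sum. We use its vector form, due to Bringmann, Dürr and Węgrzycki [4].

## 3 Notation & Problem Definitions

A *roadmap* is a finite, connected, simple, undirected graph $G=(V,E)$ with positive edge lengths $\ell(e)$ and a start vertex $v_0$. Let $\ell_{\min}$ be the smallest length. A *task* consists of a horizon $T$ and, for each vertex $v$, a set $\mathcal I(v)$ of intervals in $[0,T]$ with disjoint interiors. The total number of intervals is $N\geq 2$.

We use the default motion model of [3]. The robot moves at unit speed, may wait at any vertex at any time, and completes every edge it starts. On each half of an edge it assists as it would from the nearer endpoint. Paths may repeat vertices and edges. Dividing all times and lengths by $T$ gives the normalization $T=1$ used in [3].

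**Definition 1 (Plan).** A *plan with horizon $T$* consists of a path $\pi=\langle v_0,\dots,v_k\rangle$, with directed edges $e_i=(v_i,v_{i+1})$, and timestamps $t_0,\dots,t_{k-1}$. The intervals $[t_i-\ell(e_i)/2,\ t_i+\ell(e_i)/2]$ must lie in $[0,T]$, in this order, with disjoint interiors. We say that the plan *crosses* $e_i$ at time $t_i$. We write $\ell(\pi)$ for the length of $\pi$.

**Definition 2 (Reward).** Let $F_v(t)=\sum_{I\in\mathcal I(v)}|I\cap[0,t]|$. Setting $t_{-1}=0$ and $t_k=T$, the *reward* of a plan is
$$\mathcal R=\sum_{i=0}^k\bigl(F_{v_i}(t_i)-F_{v_i}(t_{i-1})\bigr).$$

Call $D_{(u,v)}(t):=F_u(t)-F_v(t)$ the *gain* of crossing $(u,v)$ at time $t$. Regrouping the sum gives the following identity.

**Observation 1.** $\mathcal R=F_{v_k}(T)+\sum_{i=0}^{k-1}D_{e_i}(t_i)$.

**Definition 3 (Rank, metric, algebraic).** The *rank* $\rho$ of $G$ is the dimension of the $\mathbb Q$-span of its lengths. The roadmap is *metric* if every edge is a shortest path between its endpoints. It is *algebraic* if all its lengths are algebraic numbers.

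**Problem 1 (OPTP($G$)).** Fix a roadmap $G$. Given a task, compute a plan of maximum reward.

Throughout, hidden constants may depend on $G$, including its lengths. If $G$ is algebraic and the task is rational, all our numbers lie in one fixed number field. An arithmetic operation or comparison then takes time polynomial in the bit length of its operands.

## 4 Solving OPTP on a Fixed Roadmap (Prob. 1)

Roughly speaking, every timestamp of some optimal plan is an interval endpoint shifted by $O(N)$ half-lengths of edges. There are exponentially many paths, but only $O(N^\rho)$ such shifts.

### 4.1 Critical Times

Let $\mathcal A$ consist of $0$, $T$ and all interval endpoints. These times cut $[0,T]$ into at most $2N+1$ closed *epochs*. In the interior of an epoch, each vertex is either *on* (able to assist) throughout or *off* throughout.

**Lemma 1.** Some optimal plan has at most $k_{\max}:=(2N+1)(|V|+1)^2$ edges.

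*Proof.* Finitely many paths fit in the horizon, and each has a compact set of timings, so an optimal plan exists. Choose one with the fewest edges, and consider its arrivals at vertices during one epoch.

Suppose that it arrives twice at a vertex $u$. If $u$ is on, or if $u$ and all vertices visited in between are off, then waiting at $u$ instead loses no reward and uses fewer edges. Hence there are at most $|V|$ arrivals at on-vertices. They separate at most $|V|+1$ runs of off-vertices, each of length at most $|V|$. The epoch thus has fewer than $(|V|+1)^2$ arrivals. ∎

The half-lengths $\ell(e)/2$ generate a free abelian group of rank $\rho$. Fix a basis $\gamma_1,\dots,\gamma_\rho$, and let $c$ bound the absolute coordinates of all half-lengths in this basis. The set of *critical times* is
$$\mathrm{CT}=\Bigl\{a+\sum_{j=1}^\rho z_j\gamma_j\ :\ a\in\mathcal A,\ z_j\in\mathbb Z,\ |z_j|\le 2ck_{\max}\Bigr\}.$$
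It has $O(N^{\rho+1})$ elements.

**Lemma 2.** Some optimal plan has all its timestamps in $\mathrm{CT}$.

*Proof.* Take the plan of Lemma 1. Keep its path, and confine each timestamp to an epoch that contains it. The reward is affine on the resulting polytope, so it is maximized at a vertex of the polytope.

At that vertex, group the timestamps into maximal blocks with no waiting between consecutive edges. Each block contains a timestamp in $\mathcal A$, starts moving at time $0$, or stops moving at time $T$. Otherwise it could be shifted slightly in both directions. Every timestamp therefore differs from an element of $\mathcal A$ by a signed sum of at most $2k_{\max}$ half-lengths. ∎

### 4.2 Algorithm

Consider a directed edge $e=(u,v)$ and a time $t\in\mathrm{CT}\cap[\ell(e)/2,\,T-\ell(e)/2]$. Let $W(e,t)$ be the largest total gain of a plan whose timestamps are critical and whose last crossing is of $e$ at time $t$. Then $W(e,t)-D_e(t)$ is the maximum of the following candidates, or $-\infty$ if there are none:

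- $0$, if $u=v_0$;
- $W(e',t')$, where $e'$ enters $u$ and $t'\le t-(\ell(e')+\ell(e))/2$.

By Obs. 1 and Lemma 2, the optimum is the maximum of $F_{v_0}(T)$ and all values $W((u,v),t)+F_v(T)$.

We process $\mathrm{CT}$ in increasing order and store the prefix maxima of $W$ for each directed edge. Each entry then costs a constant number of binary searches, and back-pointers recover the plan. This proves the following.

**Theorem 1.** For every roadmap $G$ of rank $\rho$, OPTP($G$) can be solved with $O(N^{\rho+1}\log N)$ arithmetic operations and comparisons.

## 5 Hardness of OPTP on a Fixed Roadmap

**Theorem 2.** Assume SETH. Let $G$ be a metric algebraic roadmap of rank $\rho\ge3$, and let $\varepsilon>0$. Then OPTP($G$) cannot be solved in time $O(N^{\rho-1-\varepsilon})$. This holds even if the horizon and all endpoints are rationals of $O(\log N)$ bits.

Before describing the proof, we note that no restriction on the shape of the graph avoids this bound.

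**Corollary 1.** Take any connected simple graph with $m\ge3$ edges. For every choice of lengths, $O(N^{m+1}\log N)$ operations suffice. Under SETH, there is a choice of metric algebraic lengths for which time $O(N^{m-1-\varepsilon})$ does not suffice for any $\varepsilon>0$.

*Proof.* The rank is at most $m$. For the lower bound, assign distinct primes $p_e$ to the edges and set $\ell(e)=M+\sqrt{p_e}$, where $M\ge\max_e\sqrt{p_e}$ is an integer. All lengths lie in $(M,2M]$, so the roadmap is metric. Square roots of distinct square-free positive integers are linearly independent over $\mathbb Q$ [2], so the rank is $m$. ∎

From now on, $G$ is as in Thm. 2 and $d:=\rho-1\ge2$. We reduce from *Vector Subset Sum*: given $x_1,\dots,x_n\in\mathbb N^d$ and a target $x\in\mathbb N^d$, decide whether some subset of the $x_i$ sums to $x$. Let $K=\|x\|_1$.

**Fact 1** ([4, Thm. 2.1], derived from [1])**.** Under SETH, for every $d\ge1$ and $\varepsilon>0$, Vector Subset Sum in dimension $d$ cannot be solved in time $2^{o(n)}K^{d-\varepsilon}$.

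### 5.1 Gates

Our first tool pays the robot for crossing a chosen edge at about a chosen time. The payment is proportional to the length of the edge, so any waiting is a loss.

Call an edge *taut* if it is the unique shortest path between its endpoints.

**Observation 2.** The taut edges connect $G$, and their lengths have rank $\rho$.

*Proof.* Among the shortest paths between the endpoints of an edge $e$, take one with the most edges. It has length $\ell(e)$ because $G$ is metric. All its edges are taut, since a non-taut edge could be replaced by an equally long path with more edges. ∎

Choose a rational $\kappa\in(0,1)$ such that, for each taut edge $e$, every path that joins its endpoints and avoids $e$ has length at least $\ell(e)/\kappa$. For a directed taut edge $e=(a,b)$, multiply the lengths of all other edges by $\kappa$, and let $p_e(u)$ be the resulting distance from $u$ to $b$. Then
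$$p_e(a)-p_e(b)=\ell(e),\qquad p_e(u)-p_e(v)\le\kappa\,\ell(u,v)\quad\text{for every directed edge }(u,v)\ne e.\tag{1}$$
Let $P=\max_{e,u}p_e(u)$. Given a width $w>0$, set $\mu=\min\{1/2,\,w/P\}$.

**Definition 4 (Gate).** Let $e$ be a directed taut edge and $g$ a time. The *gate* $(e,g)$ gives every vertex $u$ the two intervals
$$[\,g-w-\mu p_e(u),\ g-w\,]\qquad\text{and}\qquad[\,g+w,\ g+w+\mu(P-p_e(u))\,].$$
They lie in the *support* $[g-2w,\,g+2w]$ of the gate.

**Lemma 3.** Suppose that a task consists of gates with disjoint supports. For every directed edge $e$ and time $t$:

- **(a)** If $t$ is outside the interiors of all supports, then all the $F_v(t)$ have a common value $F(t)$.
- **(b)** $D_e(t)\le\mu\ell(e)$, with equality if some gate $(e,g)$ has $|t-g|\le w$.
- **(c)** $D_e(t)\le\kappa\mu\ell(e)$ if no gate $(e,g)$ has $|t-g|\le2w$.

*Proof.* Each gate gives each vertex total length $\mu P$. This proves (a) and shows that gains vanish outside the supports.

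In the support of a gate $(f,g)$ we have $F_u(t)=F(g-2w)+\varphi_t(\mu p_f(u))$, where
$$\varphi_t(z)=\begin{cases}\max\{0,\ z-(g-w-t)\}&\text{if }t\le g-w,\\ z&\text{if }|t-g|\le w,\\ \min\{\mu P,\ z+(t-g-w)\}&\text{if }t\ge g+w.\end{cases}$$
The function $\varphi_t$ is nondecreasing and 1-Lipschitz. Hence $D_{(u,v)}(t)\le\mu\max\{0,\,p_f(u)-p_f(v)\}$. When $|t-g|\le w$, the gain equals $\mu(p_f(u)-p_f(v))$. Now (b) and (c) follow from (1). ∎

### 5.2 Two Routes That Do Not Meet

Our second tool encodes an item as a choice between two long routes. Both routes use the same roadmap during the same period. We must ensure that the robot cannot start on one and finish on the other.

By Obs. 2, some vertex $h$ has two incident taut edges whose lengths have an irrational ratio, since otherwise the rank would be 1. A *loop* is a path of taut edges from $h$ to $h$. Let $C_0$ and $C_1$ be the round trips along these two edges.

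For every taut edge $e$, the number $2\ell(e)$ is a difference of two loop lengths: go to an endpoint of $e$ and return, with or without a round trip along $e$. We can therefore choose further loops $C_2,\dots,C_d$ such that the numbers $\lambda_j:=\ell(C_j)$, $0\le j\le d$, form a basis of the rational span of all lengths.

For $y\in\mathbb Z^d$, define $s(y)\in[-\lambda_0/2,\lambda_0/2)$ by
$$s(y)\equiv y\cdot(\lambda_1,\dots,\lambda_d)\pmod{\lambda_0}.$$
The map $s$ is injective because the $\lambda_j$ are independent. We write $\|\cdot\|$ for the maximum norm and $\mathbf u_1,\dots,\mathbf u_d$ for the unit vectors.

The *events* of a path are the times at which a robot that starts at time $0$ and never waits is at a vertex or at the midpoint of an edge.

**Lemma 4.** There is a constant $\delta\in(0,\ell_{\min}/4]$ with the following property. Given $y\in\mathbb Z^d$ with $|s(y)|\le\delta$, we can construct, with $O(\|y\|+1)$ operations, nonempty loops $A$ and $B$ of $O(\|y\|+1)$ edges such that:

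- **(a)** $\ell(A)-\ell(B)=s(y)$.
- **(b)** Every event of $A$ differs from every event of $B$ by at least $\delta$, except for the pair of first events and the pair of last events.

Roughly speaking, a lattice path from $0$ to $y$ describes how the difference between $A$ and $B$ builds up. The lattice points at which the two routes could nearly meet form small clusters that are far apart. Since $d\ge2$, the lattice path can go around each cluster. The proof is in Appendix A.

### 5.3 The Reduction

*Proof of Thm. 2 (sketch).* We scale each item $x_i$ and perturb it into a vector $y_i$ for which $|s(y_i)|$ is small. Lemma 4 gives two loops for each item, and we place gates along both. A plan that is paid for almost the whole horizon must follow one complete loop per item and hardly wait.

If it takes the $A$-loops for the items in a set $S$, its length is a constant plus $s(\sum_{i\in S}y_i)$. As $s$ is injective, this one number determines all $d$ coordinates of the sum. We choose the horizon so that only a correct sum fills it. The task has $n^{O(1)}K$ intervals, and Fact 1 gives the bound. The full proof is in Appendix B.

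## 6 The Size of the Pareto Frontier

Along a prescribed path, the algorithm of [3] keeps $O(N)$ time-reward pairs per vertex. The natural extension to a roadmap keeps all undominated pairs. At a vertex $v$ these are described by the nondecreasing function
$$\Phi_v(t)=\text{the maximum reward of a plan with horizon $t$ that ends at $v$},$$
which we call the *Pareto frontier* at $v$. A *piece* of $\Phi_v$ is an interval on which it is affine.

One might hope that discarding dominated pairs leaves far fewer than the $O(N^{\rho+1})$ entries of Sec. 4. In the worst case it does not.

**Theorem 3.** Let $G$ be a metric algebraic roadmap of rank $\rho\ge3$. There are a vertex $h$ and tasks, with algebraic endpoints and arbitrarily large $N$, for which every partition of $\Phi_h$ into pieces has at least $N^{\rho+1}/(\log N)^{O(1)}$ pieces.

*Proof (sketch).* Items with distinct subset sums create about $N^{\rho-1}$ undominated arrival times. A choice among about $N$ starting delays multiplies this number by $N$. About $N$ further round trips then each reproduce all these pairs. The full proof is in Appendix C.

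## 7 Future Work

For arbitrary algorithms, a factor of about $N^2$ remains between Thms. 1 and 2. On the roadmaps of Thm. 3, an exponent below $\rho+1$ would require an algorithm that does not list the frontier. Our gates work only for taut edges, so we do not know whether an edge that is longer than a detour contributes to the exponent. Finally, our hard instances have only an inverse-polynomial gap in reward, so they do not restrict approximation to a fixed accuracy.

## A Two Routes—Proof of Lemma 4

**Constants.** Let $\lambda=\max_j\lambda_j$. Let $\Gamma$ be the set of finite sums of half-lengths, including $0$. Any two events of one path differ by an element of $\pm\Gamma$. The set
$$\Omega=\{\pm\gamma\pm\gamma'\ :\ \gamma,\gamma'\in\Gamma\cap[0,5\lambda]\}$$
is finite and contains $0$.

Choose an integer $r>\lambda_0/\lambda_1$ that bounds the absolute coordinates of $\omega-\omega'$ in the basis $\lambda_0,\dots,\lambda_d$, for all $\omega,\omega'\in\Omega$. Set $q=2r+1$.

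Since $s(z)-s(z')\in s(z-z')+\{-\lambda_0,0,\lambda_0\}$, the set
$$\{\,s(z)-s(z')-\omega+\omega'\ :\ z,z'\in\mathbb Z^d,\ \|z-z'\|\le3r+2,\ \omega,\omega'\in\Omega\,\}$$
is finite. Let $\delta_1$ be the smallest absolute value of a nonzero element. Let
$$\delta_2=\min\{\,|i\lambda_1-j\lambda_0|/4\ :\ i,j\in\mathbb Z,\ 0\le i\le4q,\ j\ge0,\ (i,j)\ne(0,0)\,\},$$
which is positive because $\lambda_1/\lambda_0$ is irrational. Set $\delta=\min\{\delta_1/3,\ \delta_2/2,\ \ell_{\min}/4\}$.

**Bad points.** Call $z\in\mathbb Z^d$ *bad* if $|s(z)-\omega|\le\delta$ for some $\omega\in\Omega$, and *good* otherwise. We claim that
$$\text{no two bad points are at a distance in }[r+1,\ 3r+2].\tag{2}$$
Let $z,z'$ be bad, with witnesses $\omega,\omega'$, and suppose that $\|z-z'\|\le3r+2$. Then $|s(z)-s(z')-\omega+\omega'|\le2\delta<\delta_1$, so $s(z)-s(z')=\omega-\omega'$. Comparing the coefficients of $\lambda_1,\dots,\lambda_d$ gives $\|z-z'\|\le r$. This proves (2).

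**A good lattice path.** The points $0$ and $y$ are bad, with witness $0$. By (2) and the triangle inequality, both $q\mathbf u_1$ and $y-q\mathbf u_1$ are at distance at least $r+1$ from every bad point. Join them by a shortest lattice path with steps $\pm\mathbf u_j$.

Suppose that the path contains a bad point, and let $z$ be the first one. By (2), all lattice points at distance exactly $r+1$ from $z$ are good. They form the surface of a cube, which is connected by unit steps because $d\ge2$. The path meets this surface both before and after $z$. Replace the portion between the last meeting before $z$ and the first meeting after $z$ by a simple path in the surface.

Each replacement removes a bad point from the path and adds only $O(1)$ points, all good. Repeating it gives a path of good points
$$z_0=q\mathbf u_1,\quad z_1,\quad\dots,\quad z_J=y-q\mathbf u_1,\qquad J=O(\|y\|+1).$$
Testing a point takes $O(1)$ operations, and the search for the two meetings can be charged to the deleted points. The total cost is $O(\|y\|+1)$.

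**The loops.** We build $A$ and $B$ in three phases.

1. Start $A$ with $q$ copies of $C_1$. Start $B$ with the number of copies of $C_0$ that makes $\ell(A)-\ell(B)=s(z_0)$.
2. For each step from $z_i$ to $z_{i+1}$, append $C_j$ to $A$ if the step is $+\mathbf u_j$, and to $B$ if it is $-\mathbf u_j$. Then append copies of $C_0$ to one of the two loops so that $\ell(A)-\ell(B)=s(z_{i+1})$. These copies have total length at most $2\lambda$.
3. Append $q$ copies of $C_1$ to $A$. Append to $B$ the number of copies of $C_0$ that makes $\ell(A)-\ell(B)=s(y)$.

The numbers of copies of $C_0$ in phases 1 and 3 are positive because $q\lambda_1>\lambda_0$. Property (a) and the size bound follow.

Let $a_i$ and $b_i$ be the lengths of $A$ and $B$ when the construction reaches $z_i$. They are events of the respective loops, and
$$a_i-b_i=s(z_i),\qquad |a_i-b_i|\le\lambda/2,\qquad 0\le a_{i+1}-a_i\le3\lambda.$$

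**Separation.** Let $t$ be an event of $A$ and $t'$ an event of $B$ with $|t-t'|<\delta$.

*Case 1: $t\le a_0$ and $t'\le b_0$.* Here $t=i\lambda_1/4$ and $t'=j\lambda_0/4$ for integers $0\le i\le4q$ and $j\ge0$. Since $\delta<\delta_2$, we have $i=j=0$. These are the two first events.

*Case 2: $t\ge a_J$ and $t'\ge b_J$.* Here $t=\ell(A)-i\lambda_1/4$ and $t'=\ell(B)-j\lambda_0/4$, with $i,j$ in the same ranges. Thus $|i\lambda_1-j\lambda_0|/4<\delta+|s(y)|\le\delta_2$, and again $i=j=0$. These are the two last events.

*Case 3: neither of the above.* We claim that $|t-a_i|\le3\lambda$ for some $i$. This is clear if $a_0\le t\le a_J$. If $t<a_0$, then $t'>b_0$, so $t>a_0-\lambda/2-\delta$. If $t>a_J$, then $t'<b_J$, so $t<a_J+\lambda/2+\delta$. As $\delta\le\lambda$, the claim follows.

For this $i$ we also have $|t'-b_i|\le5\lambda$. Hence $\omega:=(a_i-t)+(t'-b_i)$ belongs to $\Omega$. But $s(z_i)-\omega=t-t'$, so $z_i$ is bad, a contradiction. This proves (b). ∎

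## B OPTP Hardness—Proof of Thm. 2

### B.1 Two Arithmetic Estimates

We use Liouville's inequality in the following form. There is a constant $c'$ such that
$$|s(y)-s(y')|\ge(2+\|y\|+\|y'\|)^{-c'}\qquad\text{for all }y\ne y'.\tag{3}$$
Indeed, $s(y)-s(y')$ is a nonzero integer combination of the $\lambda_j$ with coefficients $O(1+\|y\|+\|y'\|)$. A fixed integer multiple of it is an algebraic integer, so the product of the conjugates of that multiple has absolute value at least $1$. There are boundedly many conjugates, each of absolute value $O(1+\|y\|+\|y'\|)$. This gives (3).

**Lemma 5.** For $\eta>0$ there is an integer $Q_0\le(2+1/\eta)^{O(1)}$ such that, for every $y\in\mathbb Z^d$, some integer $j\in[0,Q_0]$ satisfies $|s(y+j\mathbf u_1)|\le\eta$.

*Proof.* By the pigeonhole principle, some integer $a$ with $1\le a\le\lceil\lambda_0/\eta\rceil$ has $\alpha:=|s(a\mathbf u_1)|\le\eta$. By (3), $\alpha\ge(2+a)^{-c'}$. Adding $a\mathbf u_1$ repeatedly to $y$ moves $s$ around the circle $\mathbb R/\lambda_0\mathbb Z$ in steps of size $\alpha$. After at most $\lceil\lambda_0/\alpha\rceil$ additions it is within $\eta$ of $0$. Take $Q_0=a\lceil\lambda_0/\alpha\rceil$. ∎

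### B.2 The Timetable

The construction takes vectors $x_1,\dots,x_n\in\mathbb N^d$ and an integer $\beta\ge0$. We use $\beta=0$ for Thm. 2 and $\beta>0$ for Thm. 3. Set
$$w=\delta/10,\qquad\eta=\frac{w}{2n},\qquad Q=nQ_0+1,\qquad\Delta=\min\{w,\ (1-\kappa)\ell_{\min}\},$$
where $Q_0$ is given by Lemma 5. Note that $Q=n^{O(1)}$ for $n\ge2$, and that $\ell_{\min}\ge40w$.

For each $i$, find $j_i\in[0,Q_0]$ such that $y_i:=Qx_i+j_i\mathbf u_1$ has $|s(y_i)|\le\eta$. Let $A_i,B_i$ be the loops that Lemma 4 gives for $y_i$. Fix a nonempty path $\pi_0$ of taut edges from $v_0$ to $h$. Set $\tau_0=\ell(\pi_0)$ and $\tau_i=\tau_{i-1}+\ell(B_i)$.

The *timetable* schedules the following routes, each without waiting:

- Stage $0$ is $\pi_0$, starting at time $0$.
- Stage $i$, for $1\le i\le n$, consists of both $A_i$ and $B_i$, starting at time $\tau_{i-1}$.
- Stage $n+1$, present if $\beta>0$, is one route made of $\beta$ copies of $C_0$, starting at time $\tau_n$.

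We shift the events of each route by its starting time. For every scheduled crossing of a directed edge $e$ at a time $g$, the task has a gate $(e,g)$.

Let *junction $i$* consist of the last events of stage $i$ and the first events of stage $i+1$. All of them are within $\eta$ of $\tau_i$. We have that
$$\text{two distinct scheduled events are at least }\delta=10w\text{ apart, unless they belong to one junction.}\tag{4}$$
Within one route, the distance is at least $\ell_{\min}/2$. Between $A_i$ and $B_i$, apply Lemma 4. Events of different stages that do not share a junction are at least $\ell_{\min}/2-\eta\geq\delta$ apart. No crossing belongs to a junction, so (4) shows that the gates have disjoint supports.

For $S\subseteq\{1,\dots,n\}$, let $\pi_S$ be the path that runs through all stages, using $A_i$ if $i\in S$ and $B_i$ otherwise. Put $y_S=\sum_{i\in S}y_i$. Since $\sum_i|s(y_i)|\le w/2<\lambda_0/2$, we have $\sum_{i\in S}s(y_i)=s(y_S)$. Therefore
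$$\ell(\pi_S)=\tau_n+\beta\lambda_0+s(y_S),\qquad|s(y_S)|\le w/2.\tag{5}$$
For the same reason, a robot that follows $\pi_S$ without waiting is always within $w/2$ of the timetable.

**Lemma 6.** If a plan with horizon $T$ has total gain greater than $\mu(T-\Delta)$ from these gates, then its path is a prefix of some $\pi_S$.

*Proof.* Let $\pi$ be its path. By Lemma 3(b), the total gain is at most $\mu\ell(\pi)\le\mu T$. Thus the total waiting time $T-\ell(\pi)$ is less than $\Delta\le w$.

By Lemma 3(c), a crossing that is not within $2w$ of a gate for its directed edge would lower this bound on the gain by at least $\mu(1-\kappa)\ell_{\min}\ge\mu\Delta$. So there is no such crossing. After we remove all waiting, every edge is crossed within $3w$ of one of its gates.

We now use induction along $\pi$, executed without waiting. Suppose that the edges traversed so far form a prefix of some $\pi_S$. The current time $t$ is then within $w/2$ of the scheduled event $t^*$ at which this prefix ends.

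The next edge $e$ is crossed at time $t+\ell(e)/2$, within $3w$ of a gate $(e,g)$. The traversal that defines this gate starts at the scheduled event $g-\ell(e)/2$, which is within $3.5w$ of $t^*$. By (4), either it is the event $t^*$ itself, or the two share a junction. So $e$ either continues the current route or begins a route of the next stage just as the current route ends. In both cases the extended path is a prefix of some $\pi_{S'}$. ∎

### B.3 Completing the Reduction

Suppose that OPTP($G$) can be solved in time $O(N^{d-\varepsilon})$ on tasks with $O(\log N)$-bit rational data. We may assume that $\varepsilon\le1/2$.

Take an instance of Vector Subset Sum with target $x$. We may assume that $n,K\ge2$ and that $\|x_i\|_1\le K$ for all $i$. Build the timetable with $\beta=0$. It has $O(nQK)=n^{O(1)}K$ intervals.

Since $0\le\sum_{i\in S}j_i<Q$, we have
$$\sum_{i\in S}x_i=x\quad\Longleftrightarrow\quad y_S=Qx+j\mathbf u_1\ \text{ for some }j\in\{0,\dots,Q-1\}.$$
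We test each of the $Q$ vectors $y=Qx+j\mathbf u_1$ separately. By (5), we can skip $y$ unless $|s(y)|\le w/2$.

Let $L=\tau_n+s(y)$. If $y_S=y$, then $\ell(\pi_S)=L$. Otherwise, by (3) and (5), $|\ell(\pi_S)-L|\ge\xi$ for a fixed $\xi=(nK)^{-O(1)}$.

Set $\sigma=\min\{\xi,\Delta\}/2$, and choose a rational horizon $T\in[L,L+\sigma]$ of $O(\log(nK))$ bits. All supports lie in $(0,T)$, because every gate time is in $[\ell_{\min}/2,\ \tau_n+\eta-\ell_{\min}/2]$. By Obs. 1 and Lemma 3(a), the reward of a plan is $F(T)$ plus its total gain.

*If some $S$ has $y_S=y$, the optimum is at least $F(T)+\mu L$.* Follow $\pi_S$ without waiting and apply Lemma 3(b).

*If no $S$ has $y_S=y$, the optimum is at most $F(T)+\mu(L-\sigma)$.* Suppose that a plan with path $\pi$ has gain greater than $\mu(L-\sigma)$. Then $L-\sigma<\ell(\pi)\le L+\sigma$. Since $L-\sigma\ge T-\Delta$, Lemma 6 shows that $\pi$ is a prefix of some $\pi_S$. A proper prefix has length at most $\tau_n+w/2-\ell_{\min}<L-\sigma$, so $\pi=\pi_S$. Now $|\ell(\pi_S)-L|\le\sigma<\xi$ forces $y_S=y$, a contradiction.

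It remains to make the task rational. Pad it with intervals of length zero so that $N\ge nK$. Round all endpoints down to multiples of $2^{-b}$, where $b=O(\log N)$ satisfies $2N\cdot2^{-b}\le\mu\sigma/4$. Rounding keeps the interiors disjoint and changes the reward of every plan by at most $\mu\sigma/4$. Comparing the new optimum with the threshold $F(T)+\mu(L-\sigma/2)$, computed before rounding, therefore distinguishes the two cases.

All computations take place in a fixed number field, on numbers of $O(\log N)$ bits. The total time is
$$n^{O(1)}\bigl(K^{d-\varepsilon}+K(\log K)^{O(1)}\bigr)=n^{O(1)}K^{d-\varepsilon},$$
since $d\ge2$. This contradicts Fact 1. ∎

## C The Pareto Frontier—Proof of Thm. 3

Let $\beta=2^a$ be large. Apply Sec. B.2 with this $\beta$ to the $n=ad$ vectors $2^i\mathbf u_j$, where $0\le i<a$ and $1\le j\le d$. Their subset sums are distinct, so the numbers $s(y_S)$ take $\beta^d$ distinct values. Choose a rational $\theta>0$ such that $\beta\theta$ is smaller than $w/2$, than $\Delta$, and than the distance between any two of these values.

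**Starting delays.** Let $(e,g)$ be the first gate, so that $g=\ell(e)/2$. We add the following intervals:

- The vertex $v_0$ gets $[g+j\theta-\mu\theta,\ g+j\theta]$ for $j=1,\dots,\beta$.
- Every other vertex gets $[g+2w,\ g+2w+\mu\beta\theta]$.

These overlap no existing interval. The horizon is $\tau_n+\beta\lambda_0+w$, and $\beta\le N\le\beta(\log\beta)^{O(1)}$.

Let $H(t)$ be the length of the new intervals of $v_0$ up to time $t$. Then $H(t)\le\mu\beta\theta$, and for $t\ge g$,
$$H(t)\le\mu(t-g),\quad\text{with equality exactly when }t-g\in\{0,\theta,\dots,\beta\theta\}.\tag{6}$$

Consider a plan whose horizon exceeds $g+3w$. By Obs. 1, the new intervals add $\mu\beta\theta$ to its reward, plus an *extra gain* of at most $H(t_i)$ for each crossing time $t_i$. The extra gain is zero unless $t_i\in[g,g+3w]$. At most one crossing lies in this range, since $3w<\ell_{\min}$.

**Windows.** For $i=1,\dots,\beta$, let
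$$J_i=[\,\tau_n+i\lambda_0-w,\ \tau_n+i\lambda_0+w\,].$$
These windows are disjoint and lie after $g+3w$. By (4), they meet no support. The function $F$ of Lemma 3, computed from the gates alone, is thus constant on $J_i$. Let $c_i$ be this constant plus $\mu\beta\theta$.

We claim that $\Phi_h(t)\le c_i+\mu t$ on $J_i$, and that the set of points of equality is finite and has at least $\beta^{d+1}$ elements.

Take a plan with path $\pi$, horizon $t\in J_i$ and reward at least $c_i+\mu t$. Its gain from the gates is at least $\mu(t-\beta\theta)>\mu(t-\Delta)$. By Lemma 6 it starts with the edge $e$, and by Lemma 3(b) it waits for at most $\beta\theta$ in total. Hence $t_0\in[g,g+w]$, and only the first crossing has an extra gain. By (6), its reward is at most
$$c_i+\mu\ell(\pi)+H(t_0)\ \le\ c_i+\mu\bigl(\ell(\pi)+t_0-g\bigr)\ \le\ c_i+\mu t.$$
This proves the inequality. Equality requires $t=\ell(\pi)+j\theta$ for some $j\in\{0,\dots,\beta\}$, which leaves finitely many values of $t$.

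Conversely, wait at $v_0$ for time $j\theta$, where $0\le j\le\beta$. Then follow $\pi_S$ without waiting until the end of the $i$-th copy of $C_0$ in stage $n+1$. Every crossing is within $w/2+\beta\theta\le w$ of its gate, and the first has extra gain $\mu j\theta$. So equality holds at
$$t=\tau_n+i\lambda_0+s(y_S)+j\theta\in J_i.$$
By the choice of $\theta$, these $\beta^d(\beta+1)$ times are distinct. This proves the claim.

**Counting pieces.** A piece of $\Phi_h$ cannot contain two equality points of one window. Otherwise $\Phi_h$ would agree with $c_i+\mu t$ between them, giving infinitely many equality points. In particular, no piece contains a whole window, so each piece meets at most two windows. The number of pieces is therefore at least
$$\tfrac12\,\beta\cdot\beta^{d+1}=\tfrac12\,\beta^{\rho+1}\ \ge\ N^{\rho+1}/(\log N)^{O(1)}.\qquad∎$$
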